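# An Unregularized Nonsmooth Newton-Type Method for Nonlinear Semidefinite Programming with Nonisolated Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We modify the nonsmooth Newton method of Li and Sun by damping its early steps and adding a second-order term to the later right-hand sides. The Newton matrices are unchanged. Assume a local error bound at every KKT point, and let the data be real analytic, or $C^3$ with isolated KKT points. Then, after finitely many restarts, the method converges Q-quadratically from almost every starting point in a class that we call proper. For a convex problem with a KKT point, this class contains every point at which the residual has a nonsingular derivative. For a nonconvex objective on a bounded, strictly feasible spectrahedron with independent equations, we construct an open set of proper points. In the analytic case the KKT points may be nonisolated, strict complementarity may fail, and every generalized Jacobian at every KKT point may be singular.

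**Key words** nonlinear semidefinite programming, nonsmooth Newton-type method, error bound, nonisolated solutions, quadratic convergence

We study the nonlinear semidefinite program

$$\min_{X\in S^n} f(X)\quad\text{s.t.}\quad g(X)=0,\ X\succeq0, \tag{1}$$

where $S^n$ is the space of real symmetric matrices of order $n$, and $f:S^n\to\mathbf R$ and $g:S^n\to\mathbf R^m$ are of class $C^3$. We call (1) convex if $f$ is convex and $g$ is affine. Let $E=S^n\times\mathbf R^m\times S^n$, with its Euclidean norm, and let $N=\dim E$. For $Y=(X,\lambda,S)\in E$ we always write $Z=X-S$. With $P$ the projection onto the positive semidefinite cone of the relevant order, the set $\mathcal K$ of KKT points is the zero set of

$$\Theta(Y)=\big(Df(X)+Dg(X)^*\lambda-S,\ \ g(X),\ \ P(Z)-X\big). \tag{2}$$

Li and Sun [1, Theorem 1] obtain local quadratic convergence of Newton's method for (2) when the Hessian of the Lagrangian is positive semidefinite and two particular elements of the B-subdifferential $\partial_B\Theta(Y^*)$ are nonsingular. These hypotheses make all elements nonsingular, so the theory of [2] applies; see also [3].

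Later work has weakened them. Feng, Ding and Li [4] need only one of the two elements to be nonsingular, after a correction that removes small eigenvalues. Bao, Ding, Feng and Li [5] give a globalized Gauss–Newton method. Its rate is quadratic under a threshold condition, the second-order sufficient condition and the strict Robinson constraint qualification. The last two imply an isolated KKT point and an error bound [6]. For convex composite problems, Deng, Hu, Deng and Wen [7] prove superlinear convergence under an error bound, using regularized matrices and a correction. For polyhedral projection, Ding, Feng and Li [8] avoid regularization by moving to points that have a nonsingular generalized Jacobian.

Our aim is to show that, for analytic data, an error bound can replace both hypotheses of [1] without any change in the Newton matrices. The result, Theorem 1, concerns almost every *proper* starting point (Definition 1), and such points need not be near $\mathcal K$. The main step uses the fact that (2) is equivalent to a gradient equation. Along almost every ray of residuals, bounded sequences approaching $\mathcal K$ enter a wedge in which the Newton matrices are invertible, although their inverses may be unbounded. A second-order term on the right-hand side keeps the iterates in this wedge.

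Several ingredients are classical. The adjugate direction is due to Branin [9] and Smale [10], and piecewise smooth continuation is treated in [11]. Our nonconvex starting points follow the idea of Lemke's ray start [12]. The added term resembles the one that keeps the smoothing parameter positive in [13], and the wedges are related to Griewank's starlike domains [14].

## 1 Damped Nonsmooth Newton's Method

In this section we rewrite (2), describe its local structure and state the algorithm. Consider the augmented Lagrangian

$$L(Y)=f(X)+\langle\lambda,g(X)\rangle+\tfrac12\|P(-Z)\|^2-\tfrac12\|S\|^2 .$$

As in [7], we work with its signed gradient

$$G=(\nabla_XL,-\nabla_\lambda L,-\nabla_SL)=\big(Df(X)+Dg(X)^*\lambda-P(-Z),\ -g(X),\ X-P(Z)\big). \tag{3}$$

Since $Z=P(Z)-P(-Z)$, we have $G=(\Theta_1-\Theta_3,-\Theta_2,-\Theta_3)$. Thus $G$ and $\Theta$ have the same zeros and the same Newton directions. The map $G$ is locally Lipschitz, and it is $C^2$ where $Z$ is nonsingular.

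A *Newton matrix* at $Y$ is an element $J\in\partial_BG(Y)$, that is, a limit of derivatives $DG(Y')$ with $Y'\to Y$ and $Z'$ nonsingular. For such a matrix put

$$\delta=\det J,\qquad \xi=-\operatorname{adj}(J)\,G(Y),\qquad\text{so that}\quad J\xi=-\delta\,G(Y). \tag{4}$$

**Proposition 1** Let $\bar Y\in E$ and $\beta=\dim\ker\bar Z$. On a neighborhood of $\bar Y$,

$$G(Y)=F(Y)+B(Y)\,P(C(Y)), \tag{5}$$

where $F$ is $C^2$, the linear map $B(Y):S^\beta\to E$ is analytic in $Y$, and $C$ is an analytic submersion into $S^\beta$ with $\dim\ker C(Y)=\dim\ker Z$.

**Proof** For $Z$ near $\bar Z$, let $\Pi_+(Z)$ and $\Pi_0(Z)$ be the spectral projectors for the eigenvalues near the positive and the zero eigenvalues of $\bar Z$, respectively. Both are analytic. Applying $\Pi_0(Z)$ to a basis of $\ker\bar Z$ and orthonormalizing gives an analytic $n\times\beta$ matrix $Q(Z)$. With $C=Q^{\mathrm T}ZQ$ we have

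$$P(Z)=\Pi_+(Z)Z+Q\,P(C)\,Q^{\mathrm T}.$$

Substituting this and $P(-Z)=P(Z)-Z$ into (3) gives (5). The eigenvalues of $C$ are the eigenvalues of $Z$ near zero. Finally, $DC(\bar Y)\Delta Y=Q^{\mathrm T}\Delta Z\,Q$, which is onto. ∎

When $\beta=0$, we regard the empty matrix $C$ as nonsingular. In the algorithm below, $J^k$ is any Newton matrix at $Y^k$, the quantities $\delta^k,\xi^k$ are given by (4), and $G^k=G(Y^k)$. The algorithm stops whenever $G^k=0$.

**Algorithm 1** Damped Nonsmooth Newton's Method

(S.0) Choose $Y^0\in E$ and set $\mu:=4$.

(S.1) Set $k:=0$. While $\|G^k\|>\mu^{-2}$, do the following. If $\xi^k=0$ or $k\ge\mu^2$, go to (S.3). Otherwise set

$$Y^{k+1}=Y^k+\frac{\xi^k}{|\delta^k|+\mu\|\xi^k\|},\qquad k\leftarrow k+1. \tag{6}$$

(S.2) Fix $r:=G^k/\|G^k\|$, and repeat the following with this $r$. If $J^k$ is singular, go to (S.3). Otherwise solve

$$J^k\Delta Y=-G^k+\mu\|G^k\|^2r \tag{7}$$

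and set $Y^{k+1}=Y^k+\Delta Y$. If

$$\|\Delta Y\|\le\mu\|G^k\|\quad\text{and}\quad\|G^{k+1}\|\le\mu^{3/2}\|G^k\|^2, \tag{8}$$

set $k\leftarrow k+1$. If not, go to (S.3).

(S.3) Set $\mu\leftarrow2\mu$ and restart from $Y^0$ at (S.1).

If $\delta^k>0$, the step (6) is the Newton step $\Delta Y$ of [1] multiplied by $1/(1+\mu\|\Delta Y\|)$. If $\delta^k=0$, it is a step of length $1/\mu$ in the kernel of $J^k$.

## 2 Convergence Analysis

We first analyze the iteration inside a wedge. We then show that generic rays of residuals lead into such wedges, and that the damped steps follow them there. "Almost every" refers to Lebesgue measure.

**Definition 1** The *error bound* holds at $Y^*\in\mathcal K$ if $\operatorname{dist}(Y,\mathcal K)\le\kappa\|G(Y)\|$ for some $\kappa$ and all $Y$ near $Y^*$. A point $Y^0$ is *proper* if

(1) $Z^0$ is nonsingular and $\det DG(Y^0)>0$;

(2) $G(Y)=G(Y^0)$ only for $Y=Y^0$;

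(3) the set $\{Y: G(Y)=tG(Y^0)\text{ for some }0<t\le1\}$ is bounded.

Our hypothesis on the problem is the following.

**(H)** The error bound holds at every KKT point. Moreover, $f$ and $g$ are real analytic, or every KKT point is isolated.

Call the run of Algorithm 1 with a given $\mu$ *successful* if it never reaches (S.3). We say that the algorithm *converges Q-quadratically* if it restarts finitely often and then either stops at a KKT point or converges Q-quadratically to one.

**Lemma 1** If the run with some $\mu\in\{4,8,16,\dots\}$ is successful, then Algorithm 1 converges Q-quadratically.

**Proof** Unsuccessful runs are finite, so the first successful run is reached. In its stage (S.2), inequality (8) gives $\|G^{k+1}\|\le\frac12\|G^k\|$. Hence the iterates have a limit $Y^\infty\in\mathcal K$, and

$$\|Y^k-Y^\infty\|\le2\mu\|G^k\|. \tag{9}$$

It follows that $\|Y^{k+1}-Y^\infty\|\le2\mu^{5/2}\|G^k\|^2=O(\|Y^k-Y^\infty\|^2)$. ∎

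Let $E=\mathcal T\oplus\mathcal N$ be an orthogonal decomposition and let $U\subset\mathcal T$ be open. A *patch* is a map

$$p(a)=p_0+a+\eta(a),\qquad \eta\in C^2(U,\mathcal N),$$

whose values are KKT points, lie in a neighborhood where (5) holds, and satisfy $C(p(a))=0$. Then also $F(p(a))=0$. A single KKT point is a patch with $\mathcal T=\{0\}$.

For $u\in\mathcal N$ and small $|t|$ define

$$\hat C(a,u,t)=\int_0^1DC(p(a)+stu)u\,ds,$$

$$\Psi(a,u,t)=\int_0^1DF(p(a)+stu)u\,ds+B(p(a)+tu)\,P(\hat C(a,u,t)).$$

The map $\Psi$ is locally Lipschitz near $U\times\mathcal N\times\{0\}$, and it is $C^1$ where $\hat C$ is nonsingular. By the positive homogeneity of $P$,

$$C(p(a)+tu)=t\hat C(a,u,t),\qquad G(p(a)+tu)=t\Psi(a,u,t)\qquad(t\ge0). \tag{10}$$

**Definition 2** A pair $(\bar a,\bar u)\in U\times\mathcal N$ is *regular* if, at $(\bar a,\bar u,0)$, the matrix $\hat C$ is nonsingular, $\Psi\ne0$, and the partial derivative $\mathcal J=(\Psi_a,\Psi_u):\mathcal T\times\mathcal N\to E$ is invertible.

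**Lemma 2** Let $(\bar a,\bar u)$ be regular. There is $\rho>0$ such that, on the open wedge

$$\Omega=\{p(a)+tu:\ \|a-\bar a\|<\rho,\ \|u-\bar u\|<\rho,\ 0<t<\rho\},$$

$Z$ is nonsingular and $\delta$ has a constant nonzero sign. Moreover, the following hold for all large $\mu$.

(1) If (S.2) begins at a point of $\Omega$, it never passes to (S.3).

(2) If $\delta>0$ on $\Omega$, then from any point of $\Omega$ the steps (6) are defined and reach $\|G\|\le\mu^{-2}$ within $O(\mu)$ steps. Stage (S.2), begun at the point so reached, never passes to (S.3).

**Proof** Choose $R\in(0,1]$ so that the three conditions of Definition 2 hold on a neighborhood of the box

$$\|a-\bar a\|\le R,\qquad\|u-\bar u\|\le R,\qquad0\le t\le R.$$

The constants in $O(\cdot)$ and $\asymp$ below depend only on the problem and this box.

Let $Y=p(a)+tu$ with $(a,u,t)$ in the box and $t>0$. By (10), $Z$ is nonsingular and $\|G(Y)\|\asymp t$. Differentiating (10) gives, for $J=DG(Y)$,

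$$Jp'(a)=t\Psi_a,\qquad J|_{\mathcal N}=\Psi_u,\qquad\Psi_uu=\Psi+t\Psi_t. \tag{11}$$

Every vector has a unique representation $\Delta Y=p'(a)\alpha+\nu$ with $\alpha\in\mathcal T$ and $\nu\in\mathcal N$, and then $J\Delta Y=\mathcal J(t\alpha,\nu)$. So $J$ is invertible, and the sign of $\delta$ is constant by connectedness. By (11), for any $e\in E$,

$$J\Delta Y=-G(Y)+e\iff\mathcal J(t\alpha,\ tu+\nu)=t^2\Psi_t+e. \tag{12}$$

We also use the fact that $p(a+\alpha)-p(a)-p'(a)\alpha$ lies in $\mathcal N$ and is $O(\|\alpha\|^2)$ for small $\alpha$.

*Full steps.* Suppose that (S.2) begins at coordinates $(a_0,u_0,t_0)$ in the box, with $t_0>0$, $\|a_0-\bar a\|\le R/2$ and $\|u_0-\bar u\|\le R/2$. Then $t_0=O(\mu^{-2})$ and $r=\Psi_0/\|\Psi_0\|$, where $\Psi_0=\Psi(a_0,u_0,t_0)$. We claim that, for a constant $M$ fixed below and all large $\mu$, every iterate has coordinates satisfying

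$$0<t\le t_0,\qquad\|a-a_0\|\le M(t_0-t),\qquad\|u-u_0\|\le M/\mu. \tag{13}$$

Assume (13) for the current iterate. For large $\mu$ its coordinates lie in the box. The added term in (7) is $e=t_+\Psi_0$, where

$$t_+=\mu\|G(Y)\|^2/\|\Psi_0\|\asymp\mu t^2.$$

In particular $0<t_+\le t/2$ for large $\mu$. Evaluating $\Psi$ and its derivatives at $(a,u,t)$ unless otherwise indicated, we get from (11)

$$\Psi_0-\Psi_uu_0=\big[\Psi_0-\Psi(a,u_0,t)\big]+\big[\Psi(a,u_0,t)-\Psi-\Psi_u(u_0-u)\big]-t\Psi_t .$$

The first and third terms are $O((M+1)\mu^{-2})$. For fixed $M$, the second is $o(1/\mu)$ uniformly, because $\Psi_u$ is uniformly continuous on the box. Thus $\|\Psi_0-\Psi_uu_0\|\le1/\mu$ once $\mu$ is large in terms of $M$. Now (12) yields

$$\mathcal J(t\alpha,\ tu+\nu-t_+u_0)=t^2\Psi_t+t_+(\Psi_0-\Psi_uu_0)=O(t^2),$$

with a constant independent of $M$. Hence $\alpha=O(t)$ and $tu+\nu=t_+u_0+O(t^2)$. Therefore

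$$Y+\Delta Y=p(a+\alpha)+t_+u_+,\qquad\|\alpha\|\le M_1t,\qquad\|u_+-u_0\|\le M_1/\mu,$$

where $u_+\in\mathcal N$ and $M_1$ does not depend on $M$. Take $M=2M_1$. Since $t\le2(t-t_+)$, the new coordinates satisfy (13), which proves the claim.

Moreover, $\|\Delta Y\|=O(\|G(Y)\|)$ and $\|G(Y+\Delta Y)\|=O(\mu\|G(Y)\|^2)$. So (8) holds at every step when $\mu$ is large. This proves (1) for every $\rho\le R/2$.

*Damped steps.* Let $\delta>0$. The step (6) is $s\Delta Y$, where $\Delta Y$ solves (12) with $e=0$ and $s=1/(1+\mu\|\Delta Y\|)$. Here $\alpha=O(t)$ and $\nu=-tu+O(t^2)$. Since $J$ is bounded and $\|J\Delta Y\|\asymp t$, we have $\|\Delta Y\|\asymp t$. The new point is $p(a_+)+t_+u_+$ with

$$t_+=(1-s)t,\qquad a_+-a=s\alpha=O(1/\mu),\qquad u_+-u=O\Big(\frac{st}{1-s}\Big)=O(1/\mu).$$

Choose $M_2$ with $\|\Delta Y\|\le M_2t$ on the box. Then $t-t_+\ge t/(1+M_2\mu t)$, so each step lowers $M_2\mu t+\log t$ by at least $1$. Steps are taken only while $t\ge c\mu^{-2}$, for a constant $c>0$.

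Starting in $\Omega$, at most $O(\mu\rho+\log\mu)$ steps can therefore be taken while the coordinates remain in the box. Together they change $(a,u)$ by $O(\rho+\mu^{-1}\log\mu)$. Choose $\rho$ small, and then $\mu$ large, so that this change plus $\rho$ is at most $R/2$. The coordinates then never leave the box, and the damped stage ends at a point to which the analysis of full steps applies. ∎

The next lemma is where the error bound and the gradient structure enter. The error bound only says that a point with residual $O(t)$ is within $O(t)$ of some KKT point. For generic residual directions, that KKT point can be kept fixed as $t\downarrow0$.

**Lemma 3** Under (H), almost every $w\in E$ has the following property. Each bounded sequence with $G(Y_j)=t_jw$ and $t_j\downarrow0$ has a subsequence along which $\|Y_j-\bar Y\|=O(t_j)$ for some $\bar Y\in\mathcal K$.

**Proof** If the KKT points are isolated, apply the error bound at an accumulation point. Now let $f,g$ be analytic. We may assume that $\mathcal K\neq\emptyset$ and, by countable exhaustion, that the sequence lies in a fixed closed ball $D$. By (3), it suffices to treat the equation $\nabla L(Y)=tv$ for almost every $v$.

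Since $P$ is semialgebraic, the restrictions of $L$ and $\nabla L$ to balls are definable in the o-minimal structure $\mathbf R_{\rm an}$. We use three standard facts [15]:

- Finitely many definable sets admit a compatible cylindrical decomposition into finitely many $C^k$ cells, for each finite $k$.
- The members of a definable family have a bounded number of connected components.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.

By (H) and compactness, $\operatorname{dist}(Y,\mathcal K)\le\kappa\|\nabla L(Y)\|$ on $D$, and the nearest KKT points lie in some closed ball $D'$. The function $L$ is constant on each $C^1$ cell of $\mathcal K\cap D'$, so $L(\mathcal K\cap D')$ is finite. Let $\ell(Y)$ be the element of this finite set nearest to $L(Y)$, taking the smaller one in a tie. Since $\nabla L$ is locally Lipschitz and vanishes on $\mathcal K$,

$$|L(Y)-\ell(Y)|\le\kappa'\|\nabla L(Y)\|^2\qquad(Y\in D). \tag{14}$$

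The definable set

$$\mathcal D=\{(v,t,Y):\ t>0,\ Y\in D,\ \nabla L(Y)=tv\}$$

is parametrized by $(t,Y)$, so it has dimension $N+1$. Take a $C^1$ cell decomposition, in the order $v,t,Y$, compatible with $\mathcal D$, with $\{t>0\}$ and with the level sets of $\ell$. The non-open cells in $v$-space form a null set, which we discard.

Above an open cell $W$ there is a cell $\{(v,t):v\in W,\ 0<t<\varepsilon(v)\}$, where $\varepsilon$ is positive and continuous, or identically $\infty$. This cell has dimension $N+1$. The part of $\mathcal D$ above it is therefore a finite union of graphs of definable $C^1$ maps $Y(v,t)$, on each of which $\ell$ is constant. It suffices to show, for each of these maps and almost every $v\in W$, that $\partial_tY(v,t)$ stays bounded as $t\downarrow0$.

Put $V(v,t)=t\langle v,Y\rangle-L(Y)$ with $Y=Y(v,t)$. From $\nabla L(Y)=tv$ we obtain

$$\nabla_vV=tY,\qquad\partial_tV=\langle v,Y\rangle.$$

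Thus $V$ is $C^2$ and $L(Y)=t\,\partial_tV-V$. Differentiating in $v$ gives $\nabla_v[L(Y)]=t\,\partial_t(tY)-tY=t^2\partial_tY$. In other words,

$$\partial_tY=\nabla_v\varphi,\qquad\text{where}\quad\varphi(v,t)=\frac{L(Y(v,t))-\ell}{t^2}. \tag{15}$$

By (14), $|\varphi|\le\kappa'\|v\|^2$. We finish with a known argument on derivatives of bounded definable functions (compare [16, Section 4]). Let $W'\subset W$ be a closed cube. On segments in $W'$ parallel to a coordinate axis, $\varphi(\cdot,t)$ has a number of intervals of monotonicity that is bounded independently of the segment and of $t$. Its variation on these segments is therefore uniformly bounded. Hence $\int_{W'}\|\nabla_v\varphi(v,t)\|\,dv$ stays bounded as $t\downarrow0$.

For each $v$, the limit of $\|\nabla_v\varphi(v,t)\|$ as $t\downarrow0$ exists in $[0,\infty]$. By Fatou's lemma it is finite for almost every $v\in W'$. Countably many cubes cover $W$, so (15) completes the proof. ∎

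**Lemma 4** Under (H), for almost every $w$, each sequence as in Lemma 3 has a subsequence of the form $Y_j=p(a_j)+t_ju_j$, where $p$ is a patch and $(a_j,u_j)$ converges to a regular pair.

**Proof** The set $\mathcal K$ is covered by countably many patches. If its points are isolated, they serve as the patches. In the analytic case, cell decomposition covers $\mathcal K$ by countably many $C^2$ submanifolds contained in $\mathcal K$, on each of which $Z$ has constant rank. Such a manifold is locally a graph over a tangent space, and $C$ vanishes on it by Proposition 1.

Fix one of these patches. The surjection $DC(p(a))$ vanishes on the range of $p'(a)$, so it maps $\mathcal N$ onto $S^\beta$. By Fubini's theorem, $\hat C(a,u,0)=DC(p(a))u$ is singular only on a null subset of the $N$-dimensional set $U\times\mathcal N$. The locally Lipschitz map $\Psi(\cdot,\cdot,0)$ sends this subset to a null set. On the complement it is $C^1$, and its critical values are null by Sard's theorem. Thus, for almost every $w$ and for all our patches, every solution of $\Psi(a,u,0)=w$ is a regular pair.

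Let $w$ also satisfy Lemma 3, and choose a patch with $\bar Y=p(\bar a)$. Let $a_j$ be the $\mathcal T$-component of $Y_j-p_0$. Along the subsequence from Lemma 3 we have $a_j-\bar a=O(t_j)$. So $u_j=(Y_j-p(a_j))/t_j$ is a bounded sequence in $\mathcal N$, and we may assume $u_j\to\bar u$. By (10), $\Psi(\bar a,\bar u,0)=w$. ∎

We turn to the damped steps away from $\mathcal K$. For $w\ne0$ let

$$\Gamma_w=\{Y:\ G(Y)=tw\text{ for some }t>0\}.$$

**Lemma 5** For almost every $w$, the set $\Gamma_w$ is a piecewise smooth one-dimensional manifold without boundary, oriented by the nonzero tangent vectors $\xi$. Let $Y'$ be reached from $Y^0\in\Gamma_w$ by following this orientation, and let $\Omega$ be a neighborhood of $Y'$. Then, for large $\mu$, the steps (6) from $Y^0$ enter $\Omega$ within $O(\mu)$ steps, with $\xi^k\ne0$ and $\|G^k\|>\mu^{-2}$ until then.

**Proof** By Proposition 1, the set where $\dim\ker Z=\beta$ is a manifold of codimension $\beta(\beta+1)/2$. Consider the map $(Y,t)\mapsto G(Y)/t$ on the product of this manifold with $(0,\infty)$. For $\beta\ge2$ its image is null. For $\beta=0,1$ it is $C^2$ on a manifold of dimension at most $N+1$, so its critical values are null. Take $w\neq0$ outside these null sets.

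At a point of $\Gamma_w$ with $\beta=0$, the matrix $(J,G)$ has rank $N$. Up to sign, its maximal minors are the entries of $(\xi,\delta)$. Since $G\ne0$, (4) shows that $\xi\ne0$. Thus $\Gamma_w$ is locally an integral curve of $\xi$.

Near a point with $\beta=1$, the function $C$ is scalar. By (5), $G=F$ where $C\le0$, and $G=F+CB$ where $C\ge0$. At the point itself the two Newton matrices satisfy $J_+-J_-=B\,DC$. Row operations therefore show that

$$DC\,\xi_\pm=\det\begin{pmatrix}J_\pm&G\\ DC&0\end{pmatrix}$$

has the same value for both signs. This value is nonzero by the choice of $w$. So the two $C^1$ fields $\xi_\pm$ cross $\{C=0\}$ transversally and in the same direction. Locally $\Gamma_w$ consists of an incoming arc of one field and an outgoing arc of the other. This proves the first assertion.

Parametrize the arc from $Y^0$ to $Y'$ by length, as $Y(s)$ for $0\le s\le s_1$. On a small compact neighborhood of this arc, $\|G\|$ and $\|\xi\|$ are bounded away from zero and $\delta$ is bounded, for all Newton matrices. For large $\mu$, each step (6) taken there has direction $\xi/\|\xi\|$ and length in $[1/(2\mu),1/\mu]$.

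Parametrize the polygon through the iterates by length, and keep it constant once it leaves this neighborhood. These curves are 1-Lipschitz. By the Arzelà–Ascoli theorem, it suffices to show that every uniform limit $y$ on $[0,s_1]$, as $\mu\to\infty$, equals $Y(\cdot)$.

Let $s$ be maximal with $y=Y$ on $[0,s]$, and suppose $s<s_1$. If $\beta=0$ at $Y(s)$, the polygons are locally Euler polygons of the Lipschitz field $\xi/\|\xi\|$. Then $y$ solves the same differential equation as $Y$ beyond $s$. If $\beta=1$, say with $DC\,\xi_\pm>0$, then $C$ increases along the polygons near $s$ at a uniformly positive rate. So $y$ lies in $\{C>0\}$ just after $s$, where it solves $y'=\xi_+/\|\xi_+\|$. In both cases uniqueness gives $y=Y$ beyond $s$, a contradiction. ∎

We can now prove the main theorem.

**Theorem 1** Suppose that (H) holds. Then Algorithm 1 converges Q-quadratically from almost every proper starting point, for every choice of the Newton matrices.

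**Proof** The map $G$ is a local diffeomorphism at proper points. So for almost every proper $Y^0$, the vector $w=G(Y^0)$ is nonzero and satisfies Lemmas 4 and 5.

Follow $\Gamma_w$ forward from $Y^0$, and write $G(Y(s))=t(s)w$. Wherever $Z$ is nonsingular, (4) gives

$$t'(s)=-\delta\,t(s)/\|\xi\|. \tag{16}$$

Thus $t>1$ just before $Y^0$ and $t<1$ just after it. Since $Y^0$ is the only point of $\Gamma_w$ with $t=1$, the forward curve stays in $\{t<1\}$ and cannot close up. It is therefore a closed, noncompact subset of $\Gamma_w$. For each $\varepsilon>0$, the set $\{Y\in\Gamma_w:\varepsilon\le t\le1\}$ is compact because $Y^0$ is proper. Hence $\inf t=0$ on the forward curve.

Let $Y_j$ be the first point of the curve at which $t=1/j$. This sequence is bounded. By Lemma 4, some $Y_j$ with $j\ge2$ lies in the wedge $\Omega$ that Lemma 2 assigns to a regular pair. At this point $\delta\ne0$. Also $t'\le0$ there, since the level $1/j$ is reached for the first time. By (16), $\delta>0$ at $Y_j$, and hence throughout $\Omega$.

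For large $\mu$, Lemma 5 brings the damped iterates into $\Omega$ in $O(\mu)$ steps. By Lemma 2(2), stage (S.1) ends after $O(\mu)$ further steps, and stage (S.2) never passes to (S.3). The total number of damped steps is less than $\mu^2$ for large $\mu$. So the run is successful, and Lemma 1 applies. ∎

Next we exhibit proper points when $g(X)=\mathcal AX-b$. For nonsingular $Z$, the Newton matrix of the problem with $f=0$ depends only on $Z$. Denote it by $J_0(Z)$, and call $Z$ *admissible* if both $Z$ and $J_0(Z)$ are nonsingular.

**Corollary 1** Let $g(X)=\mathcal AX-b$ with $\mathcal A$ onto.

(1) For some $q\in\{0,\dots,n\}$, almost every $Z$ with exactly $q$ positive eigenvalues is admissible.

(2) Let $f$ be convex and $\mathcal K\ne\emptyset$. Then every $Y^0$ with $Z^0$ and $DG(Y^0)$ nonsingular is proper. This includes every $Y^0$ with $Z^0$ admissible.

(3) Let $f$ be arbitrary, and let the feasible set be bounded and contain a positive definite matrix. If $Z^\circ$ is admissible, then for each sufficiently large $\sigma$, all points near $(P(Z^\circ),0,\sigma P(-Z^\circ))$ are proper.

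Under (H), Algorithm 1 converges Q-quadratically from almost every point described in (2) or (3).

**Proof** The last statement follows from Theorem 1. We use two observations throughout. First, with $\hat X=P(Z)$ and $\hat S=P(-Z)$, the equation $G(Y)=w$ reads

$$X=\hat X+w_3,\qquad\mathcal A\hat X=b-w_2-\mathcal Aw_3,\qquad\hat S=Df(X)+\mathcal A^*\lambda-w_1, \tag{17}$$

and then $S=\hat S+w_3$. Second, if $f$ is convex, then $L$ is convex in $X$ and concave in $(\lambda,S)$. In that case $G$ is continuous and monotone, so its fibers are convex and $\delta\ge0$.

(1) Let $f=0$. For $w$ in a nonempty open set, $-w_1$ is positive definite and $b-w_2-\mathcal Aw_3$ is the image of a positive definite matrix. The linear semidefinite program with this cost and right-hand side is strictly primal and dual feasible, so it has a KKT point. By (17), $w$ lies in the range of $G$.

The image of $\{\det Z=0\}$ under $G$ is null, so Sard's theorem provides an admissible $Z$. The matrices with the same inertia as $Z$ form a connected open set, on which $\det J_0$ is analytic and not identically zero. This proves (1).

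(2) The map $G$ is a local diffeomorphism at $Y^0$. Its convex fiber through $Y^0$ is therefore a single point, and $\delta>0$ there.

Let $w=G(Y^0)$, $Y^*\in\mathcal K$ and $G(Y)=tw$ with $0<t\le1$. Monotonicity gives $\langle w,Y-Y^*\rangle\ge0$. For each $v$ in a small fixed ball about $0$, choose $Y_v$ near $Y^0$ with $G(Y_v)=w+v$. Monotonicity applied to $Y$ and $Y_v$ now gives

$$\langle v,Y\rangle\le\langle(1-t)w+v,Y_v\rangle-(1-t)\langle w,Y^*\rangle .$$

The right side is bounded uniformly in $v$ and $t$. Hence $Y$ is bounded, and $Y^0$ is proper.

Finally, $J=J_0+\operatorname{diag}(D^2f,0,0)$, where $J_0$ is monotone and $D^2f$ is positive semidefinite. If $J\Delta Y=0$, pairing with $\Delta Y$ gives $D^2f\,\Delta X=0$, and so $J_0\Delta Y=0$. Thus $J$ is nonsingular whenever $J_0$ is.

(3) The set $\mathcal W=\{w:\ b-w_2-\mathcal Aw_3\in\operatorname{int}\mathcal A(S^n_+)\}$ is open and convex, and it contains $0$. We first show that compact subsets of $\mathcal W$ have bounded preimages under $G$.

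Since the feasible set is bounded, $\ker\mathcal A$ contains no nonzero positive semidefinite matrix. So $\hat X$ and $X$ are bounded by (17). If $\lambda\ne0$, choose $X'\succeq0$ from a fixed bounded set with $\mathcal AX'=\mathcal A\hat X-\varepsilon\lambda/\|\lambda\|$, where $\varepsilon>0$ depends only on the compact set. From $\langle\hat S,X'-\hat X\rangle\ge0$ we get

$$\varepsilon\|\lambda\|\le\langle Df(X)-w_1,X'-\hat X\rangle. \tag{18}$$

This bounds $\lambda$, and then (17) bounds $S$.

Put $X^\circ=P(Z^\circ)$, $S^\circ=P(-Z^\circ)$ and $Y_\sigma=(X^\circ,0,\sigma S^\circ)$. Since $J_0(Z^\circ)$ is nonsingular, the inverse function theorem and (17) with $f=0$ show that $\mathcal AX^\circ\in\operatorname{int}\mathcal A(S^n_+)$. Thus $G(Y_\sigma)\in\mathcal W$.

Let $G_\sigma$ be the map (3) for the constraint $\mathcal AX=\mathcal AX^\circ$ and the objective

$$\langle S^\circ,X\rangle+\sigma^{-1}\big(f(X)-\langle Df(X^\circ),X\rangle\big).$$

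Then $G(X,\lambda,S)=G(Y_\sigma)$ if and only if $G_\sigma(X,\lambda/\sigma,S/\sigma)=0$. The limit map $G_\infty$ is monotone and has the nonsingular derivative $J_0(Z^\circ)$ at its zero $Y_1$, so this zero is unique. By the argument leading to (18), the zeros of $G_\sigma$ stay bounded as $\sigma\to\infty$, so they tend to $Y_1$. On a fixed neighborhood of $Y_1$, the map $G_\sigma$ is injective for large $\sigma$, by $C^1$ convergence. Hence, for large $\sigma$, the fiber of $G$ through $Y_\sigma$ is a single point.

To find the sign of $\delta$, replace $f$ by $\theta f$ with $0\le\theta\le1$. The last block row of the homogeneous Newton system describes the tangent space of $\{X=P(X-S)\}$, and this set is invariant under positive scaling of $S$. Dividing $\Delta\lambda$ and $\Delta S$ by $\sigma$ therefore maps the kernel of the Newton matrix at $Y_\sigma$ onto the kernel of

$$J_0(Z^\circ)+\operatorname{diag}(\theta\sigma^{-1}D^2f(X^\circ),0,0).$$

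For large $\sigma$ this kernel is trivial for all $\theta\in[0,1]$. Since $\delta\ge0$ at $\theta=0$, we have $\delta>0$ at $\theta=1$.

Fix such a $\sigma$. Condition (1) of Definition 1 holds near $Y_\sigma$ by continuity. Condition (3) holds there because $\mathcal W$ is convex and contains $0$. If condition (2) failed at points tending to $Y_\sigma$, their second preimages would be bounded and hence would also tend to $Y_\sigma$. This contradicts local injectivity. ∎

The next corollary needs neither (H) nor a proper starting point. For $C^3$ data, its first part shows that Algorithm 1 retains the conclusion of [1, Theorem 1]. Its second part allows any nonsingular element of the B-subdifferential, not only the two used in [4], but it gives a cone of starting points where [4] gives a neighborhood.

**Corollary 2** Let $Y^*\in\mathcal K$.

(1) If every element of $\partial_BG(Y^*)$ is nonsingular, then Algorithm 1 converges Q-quadratically to $Y^*$ from all nearby points.

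(2) If some element of $\partial_BG(Y^*)$ is nonsingular, there is a nonempty open cone with vertex $Y^*$ such that Algorithm 1 converges Q-quadratically from all its points near $Y^*$.

**Proof** (1) The map $G$ is strongly semismooth because $P$ is [17]. Near $Y^*$ the inverses $J^{-1}$ are uniformly bounded [2], and

$$G(Y)-J(Y-Y^*)=O(\|Y-Y^*\|^2).$$

Hence $\|G(Y)\|\asymp\|Y-Y^*\|$. If $\|G(Y)\|\le\mu^{-2}$, the step (7) satisfies

$$\|\Delta Y\|=O(\|G(Y)\|),\qquad\|Y+\Delta Y-Y^*\|=O(\mu\|G(Y)\|^2)=O(\|Y-Y^*\|/\mu).$$

So one large $\mu$ gives a successful run from all $Y^0$ sufficiently near $Y^*$. By (9), the first successful run also has its limit near $Y^*$. This limit is $Y^*$, since that zero is isolated.

(2) Use the patch $\{Y^*\}$. Choose $Y_j\to Y^*$, with $Z_j$ nonsingular, so that $DG(Y_j)$ tends to a nonsingular matrix. By (5),

$$DG(Y_j)=DF(Y^*)+B(Y^*)\,DP(C(Y_j))\,DC(Y^*)+o(1).$$

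Fix a large $j$, and choose $\bar u\ne0$ with $DC(Y^*)\bar u=C(Y_j)$. The displayed matrix without its $o(1)$ term is nonsingular and equals $\Psi_u(0,\bar u,0)$. By homogeneity, $\Psi=\Psi_u\bar u\ne0$ at this point. Thus $(0,\bar u)$ is regular, and Lemmas 2(1) and 1 apply. ∎

**Example 1** Let $n\ge3$, let $e\in\mathbf R^n$ be a unit vector, and take

$$f(X)=\tfrac12\|Xe\|^2,\qquad g(X)=\operatorname{Tr}X-1.$$

For $Y$ in a bounded set, put $\varepsilon=\|G(Y)\|$ and $x=\hat Xe$. By (17),

$$\hat S=\tfrac12(xe^{\mathrm T}+ex^{\mathrm T})+\lambda I+O(\varepsilon),\qquad\operatorname{Tr}\hat X=1+O(\varepsilon).$$

The relation $\langle\hat X,\hat S\rangle=0$ gives $\lambda\le O(\varepsilon)$. Testing $\hat S\succeq0$ on a unit vector orthogonal to $e$ gives $\lambda\ge-O(\varepsilon)$. Then $x^{\mathrm T}\hat Se=0$ yields $\|x\|^2=O(\varepsilon\|x\|)$. Hence $x$, $\lambda$ and $S$ are $O(\varepsilon)$. It follows that

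$$\mathcal K=\{(X,0,0):\ X\succeq0,\ \operatorname{Tr}X=1,\ Xe=0\}.$$

Compressing $\hat X$ to $e^\perp$ and normalizing the trace shows that the error bound holds. Thus Corollary 1(2) applies.

No KKT point is strictly complementary. Each lies on a smooth curve of KKT points of constant rank with velocity $v\ne0$: rotate $X$ within $e^\perp$ if it has rank one, and vary two positive eigenvalues otherwise. At that point $DC\,v=0$ and $DF\,v=0$. By (5), every Newton matrix there has the form $DF+B\,T\,DC$ for a linear map $T$, so it annihilates $v$. Consequently every element of the Clarke generalized Jacobian at every KKT point is singular, and the rate theorems of [1, 4, 5] do not apply.

## 3 Conclusion

For analytic data, an error bound suffices for Q-quadratic convergence from almost every proper starting point, using the unregularized Newton matrices of [1]. For convex problems with a KKT point, this means almost every point at which the residual has a nonsingular derivative.

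The result has limits. It assumes exact arithmetic and gives no a priori bound on the number of restarts or damped steps. It concerns the damped and perturbed iteration, not the pure Newton iteration. Theorem 1 allows nonlinear equality constraints, but we have constructed proper points only for affine ones.
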